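\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbf{E}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Om}{\Omega}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Exact exponents in Pisier and Riesz type inequalities]{The exact range of exponents in Pisier and Riesz type inequalities on the discrete cube under finite cotype}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ivanisvili and Volberg proved the dimension free inequality
$\|\sum_i\Delta^{-a}D_if_i\|_p\le C\|\sum_i\delta_if_i\|_p$
for functions on the discrete cube with values in a Banach space of cotype $q$, when $1-1/\max(p,q)<a\le1$. We show that for $q<p<\infty$ the endpoint $a=1-1/p$ is allowed too, with no further assumption on the space. This extends a recent scalar theorem of Xu--Zhang and of Jiao--Luo--Zanin--Zhou. When $f_i$ is replaced by $D_if_i$ on the right, we prove the inequality for all $1-1/q<a\le1$ and all $1\le p<\infty$. Examples show that both ranges of $a\in(0,1]$ are exact for the class of spaces of cotype $q$.
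\end{abstract}

\subjclass[2010]{46B09; 46B07; 60E15}
\keywords{Pisier's inequality; Riesz transforms; cotype; Hamming cube}

\maketitle
\tableofcontents

\section{Introduction}

Let $\Om_n=\{-1,1\}^n$ carry the uniform probability measure, and let $\eps^{(i)}$ be the point $\eps$ with its $i$-th coordinate reversed. For a function $f$ on $\Om_n$ with values in a real Banach space $X$, put
\[
D_if(\eps)=\frac{f(\eps)-f(\eps^{(i)})}2,\qquad
\Delta=\sum_{i=1}^nD_i,\qquad P_t=e^{-t\Delta}.
\]
Our Laplacian is thus nonnegative. For real $b$, the operator $\Delta^b$ multiplies the Walsh function $\eps^A=\prod_{i\in A}\eps_i$ by $|A|^b$ if $A\ne\emptyset$, and it annihilates constants.

The letters $\delta_i$ stand for independent random signs, independent of everything else. By $\|\cdot\|_p$ we mean the $L^p(X)$ norm with respect to all random variables present. The space $X$ has cotype $q\in[2,\infty)$ if
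\begin{equation}\label{cotype}
\Big(\sum_i\|v_i\|^q\Big)^{1/q}\le C_q(X)\,\bE\Big\|\sum_i\delta_iv_i\Big\|
\end{equation}
for all finite families $v_i\in X$. The reverse inequality, with an exponent $\sigma\in(1,2]$, defines type $\sigma$. Constants never depend on $n$, on $t$ or on the functions.

Ivanisvili and Volberg \cite{IV} strengthened Pisier's inequality in spaces of finite cotype by inserting a fractional power of $\Delta$. We determine exactly which powers are possible under the assumption of cotype $q$. The result is Theorem \ref{main}.

\section{The heat formula and sparse sums}\label{s:formula}

For $t>0$ let $\xi_1,\dots,\xi_n$ be independent signs with mean $e^{-t}$, independent of $\eps$, and put $\eta_i=(\xi_i-e^{-t})/2$. We use the formulas of Ivanisvili, van Handel and Volberg \cite[Lemma 2.1]{IVHV}, which can be verified on Walsh functions:
\[
P_tf(\eps)=\bE_\xi f(\eps\xi),\qquad
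D_iP_tf(\eps)=\frac1{\sinh t}\,\bE_\xi\big[\eta_if(\eps\xi)\big].
\]
For fixed $\xi$ the point $\eps\xi$ is uniformly distributed. So for $1\le p<\infty$ and every $X$,
\begin{equation}\label{heat}
\Big\|\sum_iD_iP_tf_i\Big\|_p
\le\frac1{\sinh t}\Big\|\sum_i\eta_if_i(\eps)\Big\|_p
\le\frac1{\sinh t}\Big\|\sum_i\delta_if_i\Big\|_p.
\end{equation}
The second step is symmetrization and the contraction principle. Since
\begin{equation}\label{power}
\Delta^{-a}D_i=\frac1{\Gamma(a)}\int_0^\infty t^{a-1}D_iP_t\,dt,\qquad a>0,
\end{equation}
the times $t\ge1$ always give a bounded contribution. For small times we use the next lemma.

\begin{lem}\label{sparse}
Let $X$ have cotype $q$, and let $1\le p<\infty$ and $0<t\le1$. For $v_1,\dots,v_n\in X$ put $G=\bE\|\sum_i\delta_iv_i\|$. Then
\[
\Big\|\sum_i\eta_iv_i\Big\|_p\lesssim t^{1/q}G+
\min\Big\{\max_i\|v_i\|,\ \Big(t\sum_i\|v_i\|^p\Big)^{1/p}\Big\}.
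\]
\end{lem}

\begin{proof}
Let $\eta'$ be an independent copy of $\eta$. The variables $\eta_i-\eta_i'$ are symmetric, take the values $0,\pm1$, and are nonzero with probability $\rho=(1-e^{-2t})/2\le t$. By Jensen's inequality it is enough to estimate $Z=\sum_{i\in S}\delta_iv_i$, where $S$ contains each index independently with probability $\rho$.

Put $m=\lfloor1/\rho\rfloor\ge1/(2t)$. Take independent uniform variables $U_i$ on $[0,1)$, and for $k\le m$ let $S_k=\{i:(k-1)\rho\le U_i<k\rho\}$. These sets are disjoint, and each $Z_k=\sum_{i\in S_k}\delta_iv_i$ has the law of $Z$. By \eqref{cotype} and the contraction principle,
\[
m^{1/q}\,\bE\|Z\|\le\bE\Big(\sum_k\|Z_k\|^q\Big)^{1/q}
\le C_q(X)\,\bE\Big\|\sum_k\delta_k'Z_k\Big\|\le C_q(X)\,G.
\]
The Hoffmann-J{\o}rgensen inequality \cite[Theorem 6.20]{LeT} says that independent centered vectors $V_i$ satisfy
\[
\Big\|\sum_iV_i\Big\|_p\le C_p\Big(\bE\Big\|\sum_iV_i\Big\|+\big\|\max_i\|V_i\|\big\|_p\Big).
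\]
For $V_i=\one_{\{i\in S\}}\delta_iv_i$, the last norm is at most the minimum in the lemma.
\end{proof}

The bound for $\bE\|Z\|$ is a case of the Maurey--Pisier contraction principle, see \cite[Theorem 4.1]{IVHV}. What matters below is that $p$ enters only through the largest vectors.

\section{Three inequalities and their ranges}\label{s:results}

Fix $0<a\le1$, $1\le p<\infty$ and $X$. We ask which of the following hold for all $X$-valued functions, with $C$ independent of $n$:
\begin{align}
\Big\|\sum_i\Delta^{-a}D_if_i\Big\|_p&\le C\Big\|\sum_i\delta_if_i\Big\|_p,\label{A}\\
\Big\|\sum_i\Delta^{-a}D_if_i\Big\|_p&\le C\Big\|\sum_i\delta_iD_if_i\Big\|_p,\label{B}\\
\|\Delta^{1-a}f\|_p&\le C\Big\|\sum_i\delta_iD_if\Big\|_p.\label{C}
\end{align}
Each inequality implies the next one. Following \cite{IV}, we call \eqref{B} and \eqref{C} Riesz type estimates from below. For $a=1$, \eqref{C} is Pisier's inequality \cite{P86} with a dimension free constant.

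\begin{thm}\label{main}
Let $2\le q<\infty$, $1\le p<\infty$ and $0<a\le1$.
\begin{enumerate}
\item[(i)] Inequality \eqref{A} holds in every Banach space of cotype $q$ if and only if
\[
a>1-\frac1q\qquad\text{and}\qquad a\ge1-\frac1p.
\]
\item[(ii)] Inequality \eqref{B} holds in every Banach space of cotype $q$ if and only if
\[
a>1-\frac1q.
\]
The same is true of \eqref{C}.
\end{enumerate}
In these ranges $C$ depends only on $a,p,q$ and $C_q(X)$.
\end{thm}

By duality, part (i) gives a critical Riesz estimate from above.

\begin{cor}\label{above}
Let $X$ have type $\sigma\in(1,2]$ and let $1<p<\sigma$. Then
\[
\Big\|\sum_i\delta_iD_if\Big\|_p\le C(p,X)\,\|\Delta^{1/p}f\|_p .
\]
\end{cor}

The proof of part (ii) gives more in lattices.

\begin{cor}\label{lattice}
In a Banach lattice of finite cotype, \eqref{B} and \eqref{C} hold for all $1/2<a\le1$ and $1\le p<\infty$.
\end{cor}

\subsection{Comparison with earlier results}

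The case $a=1$ of \eqref{A} was studied by Hyt\"onen and Naor \cite{HN}, and it follows for all spaces of finite cotype from the method of \cite{IVHV}. Theorem 4.1 of \cite{IV} gives \eqref{A}, and hence \eqref{B} and \eqref{C}, for $a>1-1/\max(p,q)$. Theorem \ref{main} improves it in two ways when $p>q$.

First, the endpoint $a=1-1/p$ is reached. For scalar functions this endpoint is dual to $\|\nabla f\|_s\lesssim\|\Delta^{1/s}f\|_s$, $1<s<2$. That inequality was asked for in \cite{ELP} and \cite[Section 8.1]{IV}. It was proved in 2026 by Xu and Zhang \cite{XZ} and by Jiao, Luo, Zanin and Zhou \cite{JLZZ}, who also give a Hilbert space version. Both proofs go through BMO estimates. Ours uses neither of these results, and it needs no unconditionality of martingales in $X$. For instance, Theorem \ref{main}(i) covers $X=L^1$ for $p>2$, and Corollary \ref{above} covers nonreflexive spaces of type $2$.

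Second, the exponent in \eqref{B} no longer depends on $p$, whereas the exponent from \cite{IV} tends to $1$ as $p\to\infty$. Section 8.2 of \cite{IV} asks whether
\begin{equation}\label{question}
\|\Delta^{1/2-\gamma}f\|_p\lesssim\Big\|\sum_i\delta_iD_if\Big\|_p,
\qquad 0<\gamma<\tfrac12,\quad1\le p<\infty,
\end{equation}
holds in all spaces of finite cotype. The answer is yes for spaces of cotype $2$, and for lattices of finite cotype, which include all $L^q$ with $q<\infty$. For the whole class of spaces of cotype $q$, \eqref{question} holds exactly when $\gamma>\frac12-\frac1q$.

\begin{rem}
In particular spaces, smaller exponents are possible. The value $a=1/2$ in \eqref{C} is due to Lust-Piquard for scalar functions and $1<p<\infty$ \cite{LP,ELP}. Theorem 6.1 of \cite{IV} gives \eqref{B} with $a=1/2$ for $X=L^q$, $2\le q\le p$. These results are not contained in ours. A different question of \cite{IV}, on the growth in $n$ for arbitrary Banach spaces, was settled by Chen and Dai \cite{CD}.
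\end{rem}

\subsection{Plan}

Both positive results come from splitting the vectors $f_i(\eps)$ into small and large ones, at a level that depends on $t$. Section \ref{s:below} proves sufficiency in (ii), and Section \ref{s:end} proves it in (i). Section \ref{s:cex} proves necessity. In Sections \ref{s:below} and \ref{s:end} we write
\[
G(\eps)=\bE_\delta\Big\|\sum_i\delta_if_i(\eps)\Big\|,
\qquad\text{so that}\quad\|G\|_p\le\Big\|\sum_i\delta_if_i\Big\|_p.
\]

\section{Estimates from below, $a>1-1/q$}\label{s:below}

\begin{thm}\label{semigroup}
Let $X$ have cotype $q$, and let $1\le p<\infty$ and $0<t\le1$. Then
\[
\Big\|\sum_iD_iP_tf_i\Big\|_p\lesssim t^{\frac1q-1}\Big\|\sum_i\delta_iD_if_i\Big\|_p.
\]
If $X$ is in addition a Banach lattice, then $t^{\frac1q-1}$ can be replaced by $t^{-1/2}$.
\end{thm}

By \eqref{heat} and \eqref{power}, this gives sufficiency in Theorem \ref{main}(ii), and also Corollary \ref{lattice}.

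\begin{proof}
Replacing $f_i$ by $D_if_i$, we may assume that $f_i(\eps^{(i)})=-f_i(\eps)$. Then $\|f_i\|$ is the same at both ends of an edge in direction $i$. If it is small compared with $G$ at only one end, we move the whole weight of the edge to that end. Precisely, let $\chi_i$ be the indicator of $\{\|f_i\|>t^{1/q}G\}$, let $\chi_i'(\eps)=\chi_i(\eps^{(i)})$, and put
\begin{equation}\label{split}
g_i=(1-\chi_i)(1+\chi_i')f_i,\qquad b_i=\chi_i\chi_i'f_i.
\end{equation}
Since $f_i$ is odd in $\eps_i$,
\[
D_ig_i=\tfrac12\big[(1-\chi_i)(1+\chi_i')+(1-\chi_i')(1+\chi_i)\big]f_i
=(1-\chi_i\chi_i')f_i.
\]
Hence
\begin{equation}\label{two}
\sum_iD_iP_tf_i=\sum_iD_iP_tg_i+P_t\sum_ib_i.
\end{equation}

At every point $\eps$ we have $\|g_i\|\le2t^{1/q}G$. Also $\bE_\delta\|\sum_i\delta_ig_i\|\le2G$, by the contraction principle. Lemma \ref{sparse} therefore gives
\begin{equation}\label{good}
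\Big(\bE_\xi\Big\|\sum_i\eta_ig_i(\eps)\Big\|^p\Big)^{1/p}\lesssim t^{1/q}G(\eps).
\end{equation}
If $G(\eps)=0$, all $f_i(\eps)$ vanish. Otherwise \eqref{cotype} gives
\begin{equation}\label{bad}
\sum_i\|b_i(\eps)\|\le\big(t^{1/q}G(\eps)\big)^{1-q}\sum_i\|f_i(\eps)\|^q
\lesssim t^{\frac1q-1}G(\eps).
\end{equation}
Estimate the first term of \eqref{two} by \eqref{heat} and \eqref{good}. Estimate the second by \eqref{bad} and the contractivity of $P_t$. This proves the first claim.

Now let $X$ be a lattice. Finite cotype implies that $X$ is order continuous and $r$-concave for some finite $r$, which we may take larger than $p$. The closed sublattice generated by the vectors $f_i(\eps)$ is then a Banach function space on some measure space. See \cite[Theorem 1.b.14 and Section 1.f]{LiT} for these facts.

At each point $\omega$ of that measure space, apply \eqref{split} to the scalar functions $f_i(\cdot,\omega)$, with $q=2$ and
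\[
\widetilde G(\eps,\omega)=\bE_\delta\Big|\sum_i\delta_if_i(\eps,\omega)\Big|
\]
in place of $G$. The resulting $g_i$ and $b_i$ are dominated by $2|f_i|$, so they lie in the function space, and \eqref{two} holds. The triangle inequality gives $\|\widetilde G(\eps,\cdot)\|_X\le G(\eps)$. By $r$-concavity and the scalar case of \eqref{good} with exponent $r$,
\[
\Big(\bE_\xi\Big\|\sum_i\eta_ig_i(\eps)\Big\|_X^r\Big)^{1/r}
\lesssim\Big\|\Big(\bE_\xi\Big|\sum_i\eta_ig_i(\eps)\Big|^r\Big)^{1/r}\Big\|_X
\lesssim t^{1/2}G(\eps).
\]
The scalar case of \eqref{bad} gives $\|\sum_ib_i(\eps)\|_X\lesssim t^{-1/2}G(\eps)$. We conclude as before.
\end{proof}

\section{The endpoint $a=1-1/p$}\label{s:end}

At the endpoint, taking the $L^p$ norm for each $t$ separately in \eqref{power} leads to the divergent integral $\int_0^1dt/t$. It turns out that the norm of $X$ can still be taken for each $t$ separately.

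\begin{thm}\label{endpoint}
Let $X$ have cotype $q$ and let $q<p<\infty$. Then
\[
\bigg\|\int_0^\infty t^{-1/p}\Big\|\sum_iD_iP_tf_i\Big\|_X\,dt\bigg\|_{L^p(\Om_n)}
\le C\Big\|\sum_i\delta_if_i\Big\|_p,
\]
where $C$ depends only on $p$, $q$ and $C_q(X)$.
\end{thm}

No cancellation between different times is involved, which is why no UMD assumption is needed.

\subsection{A scalar estimate for steep edges}

\begin{lem}\label{steep}
Let $1<s<2$ and $H:\Om_n\to[0,\infty)$. Put $u_t=P_tH$ and
\[
v_i(t,z)=\big(u_t(z)-2u_t(z^{(i)})\big)_+,\qquad
V_i(z)=\int_0^\infty t^{\frac1s-1}v_i(t,z)\,dt.
\]
Then $\bE\sum_iV_i^s\le C_s\,\bE H^s$.
\end{lem}

\begin{proof}
Fix $r\in(1,s)$ and put $m=s/r>1$. For $x,y\ge0$ and for a function $u\ge0$, define
\[
B(x,y)=y^r-x^r-rx^{r-1}(y-x)\ge0,\qquad
\cQ(u)(z)=\frac12\sum_iB\big(u(z),u(z^{(i)})\big).
\]
Thus $\cQ(u)=ru^{r-1}\Delta u-\Delta(u^r)$, and
\begin{equation}\label{dissipation}
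(\partial_t+\Delta)u_t^r=-\cQ(u_t).
\end{equation}
Put $H^*=\sup_{t>0}u_t$ and $J=\int_0^\infty\cQ(u_t)\,dt$.

\emph{Step 1: a pointwise bound.} Let $0\le v\le M$ on $(0,\infty)$, and suppose that $I=\int_0^\infty v^r\,dt$ is finite and nonzero. Since $r<s$, H\"older's inequality on $(T,\infty)$ gives
\[
\int_0^\infty t^{\frac1s-1}v\,dt\lesssim MT^{1/s}+I^{1/r}T^{\frac1s-\frac1r}.
\]
With $T=I/M^r$ this becomes
\[
\Big(\int_0^\infty t^{\frac1s-1}v\,dt\Big)^s\lesssim M^{s-r}I.
\]
The function $B(x,\cdot)$ decreases on $[0,x]$. So for $y\le x/2$ we have $B(x,y)\ge B(x,x/2)=c_rx^r$, with $c_r>0$. It follows that $\sum_iv_i(t,\cdot)^r\lesssim\cQ(u_t)$. As $v_i\le H^*$, we obtain
\begin{equation}\label{pointwise}
\sum_iV_i^s\lesssim(H^*)^{s-r}J.
\end{equation}

\emph{Step 2: convexity.} For $x,y>0$ and $\lambda=y/x$, the Hessian of $B$ is
\[
r(r-1)x^{r-2}
\begin{pmatrix}(r-1)+(2-r)\lambda&-1\\-1&\lambda^{r-2}\end{pmatrix}.
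\]
It is positive semidefinite, because $\lambda^{2-r}\le(r-1)+(2-r)\lambda$. So $B$ is convex on $[0,\infty)^2$. Since $P_t$ is an average of translations, Jensen's inequality gives $\cQ(P_tu)\le P_t\cQ(u)$. In particular, for $w\ge0$,
\begin{equation}\label{commute}
\bE[wJ]=2\int_0^\infty\bE[w\,\cQ(u_{2t})]\,dt
\le2\int_0^\infty\bE[P_tw\cdot\cQ(u_t)]\,dt.
\end{equation}

\emph{Step 3: stopping.} Fix $T>0$. Let $(Y_\tau)_{0\le\tau\le T}$ be the right continuous random walk with generator $-\Delta$ and uniformly distributed $Y_0$. The process $W_\tau=(P_{T-\tau}w)(Y_\tau)$ is a martingale. Let $W^*$ be its supremum, and put $K_\tau=\cQ(u_{T-\tau})(Y_\tau)\ge0$. By \eqref{dissipation} and Dynkin's formula,
\[
u_{T-\tau}(Y_\tau)^r-\int_0^\tau K_\rho\,d\rho
\]
is a bounded martingale as well. For $\lambda>0$ let $\theta=\inf\{\tau\in[0,T]:W_\tau>\lambda\}$, with $\inf\emptyset=\infty$. Optional stopping and $u\ge0$ give
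\[
\bE\int_0^T\one_{\{W_\tau>\lambda\}}K_\tau\,d\tau
\le\bE\Big[\one_{\{\theta\le T\}}\int_\theta^TK_\tau\,d\tau\Big]
\le\bE\big[\one_{\{W^*>\lambda\}}H(Y_T)^r\big].
\]
Integrate in $\lambda$. Each $Y_\tau$ is uniform, so H\"older's and Doob's inequalities yield
\[
\int_0^T\bE[P_tw\cdot\cQ(u_t)]\,dt\le\bE\big[W^*H(Y_T)^r\big]
\le m\,\|w\|_{m'}\|H\|_s^r.
\]
Letting $T\to\infty$ and using \eqref{commute}, we get $\|J\|_m\le2m\|H\|_s^r$.

Finally, Stein's maximal theorem for symmetric Markov semigroups \cite[Chapter III]{St} gives $\|H^*\|_s\le C_s\|H\|_s$. By \eqref{pointwise} and H\"older's inequality,
\[
\bE\sum_iV_i^s\lesssim\|H^*\|_s^{s-r}\|J\|_m\lesssim\|H\|_s^s.\qedhere
\]
\end{proof}

\begin{rem}
The tools of this proof come from Littlewood--Paley theory. Pairing $\cQ$ with the maximal function is Stein's argument \cite{St}, adapted to graphs by Dungey \cite{Du} and to jump processes in \cite{BBL}. The convexity of $B$ is familiar from the work of Lata{\l}a and Oleszkiewicz \cite{LO}. Steps 2 and 3 follow Meyer's probabilistic method \cite{Me} and the proof of the Garsia--Neveu lemma.
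\end{rem}

\subsection{Proof of Theorem \ref{endpoint}}

By \eqref{heat} we need only consider $0<t\le1$. Put $\beta=1/(2q)$ and
\[
b_i^t=f_i\,\one_{\{\|f_i\|>t^\beta G\}},\qquad g_i^t=f_i-b_i^t.
\]
From \eqref{cotype} we get, at every point of the cube,
\begin{equation}\label{sizes}
\sum_i\|g_i^t\|^p\lesssim t^{\beta(p-q)}G^p,\qquad
\sum_i\|b_i^t\|\lesssim t^{-\beta(q-1)}G\le t^{-1/2}G.
\end{equation}

\emph{Small vectors.} By the contraction principle, $\bE_\delta\|\sum_i\delta_ig_i^t\|\le G$. So \eqref{heat}, Lemma \ref{sparse} and \eqref{sizes} give
\[
t^{-1/p}\Big\|\sum_iD_iP_tg_i^t\Big\|_p
\lesssim\frac1t\Big(t^{\frac1q-\frac1p}+t^{\beta(1-\frac qp)}\Big)\|G\|_p.
\]
This is integrable on $(0,1)$, because $p>q$.

\emph{Large vectors.} Let $s=p'\in(1,2)$, and take a scalar function $H\ge0$ with $\|H\|_s=1$. We use the notation of Lemma \ref{steep}. Since $\|P_tD_ib_i^t\|\le P_t\|D_ib_i^t\|$ pointwise,
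\[
\bE\Big[H\,\Big\|\sum_iD_iP_tb_i^t\Big\|\Big]
\le\frac12\sum_i\bE\Big[\|b_i^t(\eps)\|\big(u_t(\eps)+u_t(\eps^{(i)})\big)\Big].
\]
By the definition of $v_i$, we have $u_t(\eps^{(i)})\le2u_t(\eps)+v_i(t,\eps^{(i)})$. Using \eqref{sizes} and $\|u_t\|_s\le1$, we bound the right side by
\[
Ct^{-1/2}\|G\|_p+\frac12\sum_i\bE\big[\|f_i(\eps)\|\,v_i(t,\eps^{(i)})\big].
\]
Multiply by $t^{-1/p}=t^{\frac1s-1}$ and integrate over $(0,1)$. The first term contributes at most $C\|G\|_p$, since $p>2$. The second contributes at most
\[
\sum_i\bE\big[\|f_i(\eps)\|\,V_i(\eps^{(i)})\big]
\le\Big(\bE\sum_i\|f_i\|^p\Big)^{1/p}\Big(\bE\sum_iV_i^s\Big)^{1/s}
\lesssim\|G\|_p,
\]
by \eqref{cotype} and Lemma \ref{steep}. Taking the supremum over $H$ finishes the proof. \qed

\subsection{Consequences}

\begin{proof}[Proof of sufficiency in Theorem \ref{main}(i)]
Let $p>q$ and $a\ge1-1/p$. Then $t^{a-1}\le t^{-1/p}$ on $(0,1]$, so \eqref{A} follows from \eqref{heat}, \eqref{power} and Theorem \ref{endpoint}.

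The case $p\le q$, $a>1-1/q$ is in \cite{IV}. It also follows from \eqref{heat} and \eqref{power}, because Lemma \ref{sparse} with exponent $q$ gives $(\bE_\xi\|\sum_i\eta_if_i(\eps)\|^q)^{1/q}\lesssim t^{1/q}G(\eps)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{above}]
The dual $X^*$ has cotype $\sigma'<p'$. By Pisier's theorem \cite{P82}, $X$ is $K$-convex, and hence so is $X^*$. This means that for $\Phi:\Om_n\times\Om_n\to X^*$ and $\Phi_i(\eps)=\bE_\delta[\delta_i\Phi(\eps,\delta)]$ we have $\|\sum_i\delta_i\Phi_i\|_{p'}\lesssim\|\Phi\|_{p'}$. Now apply \eqref{A} in $L^{p'}(X^*)$ with $a=1-1/p'=1/p$:
\[
\bE\Big\langle\sum_i\delta_iD_if,\Phi\Big\rangle
=\bE\Big\langle\Delta^{1/p}f,\sum_i\Delta^{-1/p}D_i\Phi_i\Big\rangle
\lesssim\|\Delta^{1/p}f\|_p\,\|\Phi\|_{p'}.\qedhere
\]
\end{proof}

\section{Counterexamples}\label{s:cex}

The three examples below give necessity in Theorem \ref{main}. The last two use translates of a scalar function as a vector valued function, a device that appears in the examples of Talagrand and van Handel presented in \cite[Section 7]{IV}.

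\subsection{Counterexample 1: \eqref{A} needs $a\ge1-1/p$}

This is the known scalar example, see \cite[Lemma 5.5]{ELP}. Let $h$ be the indicator of the point $\one=(1,\dots,1)$, and let $f_i(\eps)=-h(\eps^{(i)})$. Then $D_if_i=D_ih$, so $\sum_i\Delta^{-a}D_if_i=\Delta^{1-a}h$. Moreover,
\begin{equation}\label{point}
(\Delta^{1-a}h)(\one)=2^{-n}\sum_{A\ne\emptyset}|A|^{1-a}
\ge n^{-a}2^{-n}\sum_A|A|=\tfrac12n^{1-a}.
\end{equation}
The $f_i$ have disjoint supports, so \eqref{A} implies $\frac12n^{1-a}2^{-n/p}\le C(n2^{-n})^{1/p}$. Thus $a\ge1-1/p$.

\subsection{Counterexample 2: cotype $2$ and $a\le1/2$}

Let $X=L^1(\mathbf T)$, a lattice of cotype $2$. Fix a real trigonometric polynomial $\phi$ and $\alpha\in(0,1)$. Put $S=\sum_j\eps_j$ and $f(\eps)=\phi(\cdot+\alpha S)$.

For fixed $\eps$ there are at most two different vectors among the $D_jf(\eps)$, and their norms are at most $\alpha\|\phi'\|_{L^1}$. Khintchine's inequality gives
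\[
\Big\|\sum_j\delta_jD_jf\Big\|_p\le C_p\,\alpha\sqrt n\,\|\phi'\|_{L^1}.
\]
On the other hand, $e^{ik\alpha S}=\prod_j(\cos k\alpha+i\eps_j\sin k\alpha)$. The spectral measure of this function with respect to $\Delta$ is therefore binomial, with parameters $n$ and $\sin^2k\alpha$. By the law of large numbers, for $0<a\le1/2$,
\[
\big\|\big(n^{a-1}\Delta^{1-a}-|\sin k\alpha|^{2-2a}\big)e^{ik\alpha S}\big\|_2\to0
\qquad(n\to\infty).
\]
Summing over the finitely many frequencies of $\phi$, we get
\[
\liminf_{n\to\infty}n^{a-1}\|\Delta^{1-a}f\|_p
\ge\Big\|\sum_k|\sin k\alpha|^{2-2a}\hat\phi(k)e^{ik\theta}\Big\|_{L^1}.
\]
With $\phi=\cos$ this disproves \eqref{C} for $a<1/2$. If \eqref{C} held for $a=1/2$, we could divide by $\alpha$ and let $\alpha\to0$ to obtain
\[
\Big\|\sum_k|k|\hat\phi(k)e^{ik\theta}\Big\|_{L^1}\lesssim\|\phi'\|_{L^1}.
\]
This would make the conjugate function operator bounded on $L^1(\mathbf T)$, which it is not. So \eqref{C} fails in $X$ for all $a\le1/2$ and all $1\le p<\infty$.

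\subsection{Counterexample 3: cotype $q>2$ and $a\le1-1/q$}

\begin{thm}\label{cex}
For every $q\in(2,\infty)$ there is a UMD space $X$ of cotype $q$ in which \eqref{C} fails for all $0<a\le1-1/q$ and all $1\le p<\infty$.
\end{thm}

We place copies of Counterexample 1 at $K$ different scales in the Lorentz space $L^{q,2}$, where their contributions add up even for $a=1-1/q$. Then we pass to a quotient in which the vector field becomes a gradient. The link between quotient spaces and the extension of operators from subspaces is classical, see \cite{P10}.

\begin{proof}
\emph{Step 1: many scales.} Fix $K\ge1$ and put $n=2^K$. An integer $N>n$ will be chosen in Step 3. For $1\le k\le K$ let $h_k$ be the indicator of
\[
\{z\in\Om_N:z_1=\dots=z_{2^k}=1\}.
\]
On $M=\{1,\dots,K\}\times\Om_N$ define a measure $\mu$ as follows. On the $k$-th copy of $\Om_N$ it is $m_k$ times the uniform probability, where $m_k$ is chosen so that the support of $h_k$ has measure $2^{-k}$. The operators $D_j$ and $\Delta$ act in the variable $z$. Put
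\[
h(k,z)=2^{k/q'}h_k(z),\qquad
g_j(k,z)=\begin{cases}-h_k(z^{(j)}),&j\le2^k,\\0,&2^k<j\le n.\end{cases}
\]
For $n<j\le N$ put
\[
g_j=-\frac R{N-n},\qquad\text{where}\quad R=\sum_{l\le n}(g_l-D_lg_l).
\]
All these functions depend only on $k$ and $z_1,\dots,z_n$. They have four properties.

(a) For any choice of signs, $|\sum_{j\le n}\pm g_j|$ is the indicator of a set of measure $K$. Indeed, the supports of $g_1,\dots,g_n$ are disjoint, and they have total measure $1$ in each copy.

(b) We have $\sum_{j\le N}(g_j-D_jg_j)=R-R=0$. In terms of Walsh coefficients, $\sum_{j\notin B}\hat g_j(k,B)=0$ for every $k$ and every $B\subset\{1,\dots,N\}$.

(c) On the $k$-th copy, $\sum_{j\le N}D_jg_j=\Delta h_k$. The function $\Delta^{1-a}h_k$ is constant on the support of $h_k$. So \eqref{point}, in dimension $2^k$, gives for $0<a\le1/q'$
\[
\int_Mh\sum_{j\le N}\Delta^{-a}D_jg_j\,d\mu
\ge\frac12\sum_{k=1}^K2^{k/q'}\,2^{-k}\,2^{k(1-a)}\ge\frac K2.
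\]

(d) The decreasing rearrangement of $h$ vanishes for $\tau\ge1$, and it is at most $\min(2/\tau,2^K)^{1/q'}$. Hence $\|h\|_{L^{q',2}}\lesssim K^{1/2}$.

\emph{Step 2: the quotient.} Give the symmetric group $\mathfrak S_N$ its uniform probability measure. Let $E_K=L^{q,2}(\mathfrak S_N\times M)$, with its usual rearrangement invariant norm. For $w\in E_K$ define a function on $\Om_N$ by
\[
\Lambda w(x)=\bE_\pi\int_Mw(\pi,k,z\cdot\pi x)\,h(k,z)\,d\mu(k,z),
\qquad(\pi x)_{\pi(i)}=x_i.
\]
Let $X_K$ be the range of $\Lambda$, with the quotient norm $\|\psi\|=\inf\{\|w\|:\Lambda w=\psi\}$.

The map $(\pi,k,z)\mapsto(\pi,k,z\cdot\pi\eps)$ preserves measure. Therefore the translations $T_\eps\psi(x)=\psi(\eps x)$ are isometries of $X_K$. Walsh multipliers are linear combinations of translations, so they also map $X_K$ to itself. By (d) and H\"older's inequality for Lorentz spaces,
\begin{equation}\label{evaluation}
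|\psi(\one)|\lesssim K^{1/2}\|\psi\|_{X_K}.
\end{equation}

For $i\le N$ let $y_i(\pi,k,z)=g_{\pi(i)}(k,z)$, and put $c_j(B)=\sum_km_k\,\hat g_j(k,B)\,\hat h(k,B)$. Parseval's identity gives
\[
\widehat{\Lambda y_i}(A)=\bE_\pi\,c_{\pi(i)}(\pi A).
\]
If $i\notin A$, this is the average of $c_j(B)$ over all pairs with $|B|=|A|$ and $j\notin B$. It vanishes by (b). If $i\in A$, it is the average of $c_j(B)$ over all pairs with $|B|=|A|$ and $j\in B$. This average depends only on $|A|$, and we call it $\gamma_{|A|}$. Thus
\[
\Lambda y_i=D_i\varphi\quad\text{for all }i,\qquad\text{where}\quad
\varphi(x)=\sum_{A\ne\emptyset}\gamma_{|A|}\,x^A.
\]
We have $\varphi=\Delta^{-1}\sum_i\Lambda y_i\in X_K$. By Parseval's identity and (c),
\begin{equation}\label{value}
(\Delta^{1-a}\varphi)(\one)=\sum_{A\ne\emptyset}|A|^{1-a}\gamma_{|A|}
=\sum_{B\ne\emptyset}|B|^{-a}\sum_{j\in B}c_j(B)\ge\frac K2.
\end{equation}

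\emph{Step 3: the two sides of \eqref{C}.} Define $f:\Om_N\to X_K$ by $f(\eps)=T_\eps\varphi$. Then $\Delta^{1-a}f(\eps)=T_\eps\Delta^{1-a}\varphi$ and $D_if(\eps)=T_\eps D_i\varphi$. By \eqref{evaluation} and \eqref{value},
\begin{equation}\label{left}
\|\Delta^{1-a}f(\eps)\|_{X_K}\gtrsim K^{1/2}\qquad\text{for every }\eps.
\end{equation}
Next, $\sum_i\delta_iy_i(\pi,\cdot)=\sum_j\delta_{\pi^{-1}(j)}g_j$. Separating $j\le n$ from $j>n$ and using (a), we get
\[
\Big\|\sum_i\delta_iD_if(\eps)\Big\|_{X_K}
\le\Big\|\sum_i\delta_iy_i\Big\|_{E_K}
\lesssim K^{1/q}+\frac{|\sum_{i\le N}\delta_i|+n}{N-n}\,\|R\|_{L^{q,2}}.
\]
The distribution of $R$ does not depend on $N$. By Khintchine's inequality, we can choose $N$ so large that the last term has norm at most $1$ in $L^K(\delta)$. Then
\begin{equation}\label{right}
\Big\|\sum_i\delta_iD_if\Big\|_p\lesssim K^{1/q}\qquad\text{for }1\le p\le K.
\end{equation}
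The constants in \eqref{left} and \eqref{right} depend only on $q$. Since $q>2$, inequality \eqref{C} fails in $X=(\bigoplus_KX_K)_{\ell^2}$ for all the stated $a$ and $p$.

\emph{Step 4: the geometry of $X$.} The dual $X^*$ is a subspace of $(\bigoplus_KE_K^*)_{\ell^2}$, which embeds isomorphically in $\ell^2(L^{q',2}(0,\infty))$. Since $1<q'<2$, the space $L^{q',2}$ has type $q'$ by Creekmore's theorem \cite{Cr}. It is UMD, being a real interpolation space between reflexive Lebesgue spaces. Both properties pass to $\ell^2$-sums and to subspaces. So $X^*$ is UMD and has type $q'$. Consequently $X$ is UMD and has cotype $q$.
\end{proof}

Counterexamples 2 and 3 show that $a>1-1/q$ is necessary for \eqref{C}, and hence for \eqref{B} and \eqref{A}. Together with Counterexample 1, this completes the proof of Theorem \ref{main}.

\section{Open problems}

Theorem \ref{main} is exact for the class of all spaces of cotype $q$. For a single nonzero space of cotype $q<p$ it also settles \eqref{A}, which holds if and only if $a\ge1-1/p$. We leave two questions about \eqref{B} in a single space.

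First, does the infimum of the exponents $a$ for which \eqref{B} holds in $X$ depend on $p$? For spaces of cotype $2$ and for lattices of finite cotype, we have shown that it equals $1/2$ for every $p$. (The lower bound comes from the scalar function $\eps_1\cdots\eps_n$.)

Second, does \eqref{B} hold with $a=1/2$ and $1<p<\infty$ in every UMD space of cotype $2$? Counterexample 2 shows that cotype $2$ alone is not enough.

\end{document}
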